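# Running time lower bounds for the recovery of noise-buried quantized tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of recovering a real rank-one $2\times\dots\times2$ tensor with $M$ entries from arbitrary additive noise. The noise is measured by its largest inner product with a unit tensor of rank at most two. Under the randomized Exponential Time Hypothesis, recovery of a unit tensor at any fixed noise level below $1/2$ takes time $M^{\Theta(\log\log M)}$. Under the same hypothesis, no polynomial-time algorithm keeps the error within a factor $2^{(\log M)^{o(1)}}$ of the noise level.

## 1 Introduction

Low-rank approximation is a standard way of removing additive noise from measurements. Petrov and Zamarashkin [1] showed that, for a fixed number $M$ of entries, a rank-one structure of high dimensionality filters noise much better than a matrix structure. They suggested *quantization*, that is, reshaping the data into many short modes. Such reshaping is used in wireless channel estimation [2].

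Their analysis has two parts. The deterministic part assumes that the algorithm fits the data at least as well as the true tensor does. It concludes that the error is at most $2\|\mathbf N\|_{\mathcal K}$, where $\|\mathbf N\|_{\mathcal K}$ is the largest inner product of the noise with a unit tensor of rank at most two. The probabilistic part bounds this norm for white noise; covering numbers for higher ranks are given in [3]. The assumption on the algorithm is supported in [1] by experiments.

The aim of this work is to find the price of removing that assumption. We consider real rank-one tensors with modes of size two and worst-case noise. Under the randomized Exponential Time Hypothesis (ETH), we prove the following.

- An error bound $C\|\mathbf N\|_{\mathcal K}$, with any constant $C$, requires time $M^{\Omega(\log\log M)}$. A grid search attains $C=2$, up to a vanishing additive term, in time $M^{O(\log\log M)}$.
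- For small $\gamma>0$, an error bound $2^{(\log_2 M)^\gamma}\|\mathbf N\|_{\mathcal K}$ requires time $M^{\Omega(1/\sqrt\gamma)}$. In particular, no polylogarithmic factor is attainable in polynomial time.

Best rank-one approximation is known to be hard for a fixed number of long modes [4, 5, 6]. It is also hard for many short modes when time is measured against the number of modes [7]. In time polynomial in $M$, one can treat symmetric tensors with short modes [8], or reach an additive accuracy proportional to the Frobenius norm [9]. These hardness results concern optimization, and do not promise that one rank-one term dominates the input. Lower bounds for recovery are known for long modes under average-case conjectures of planted clique type [10]. We know of no earlier one for quantized tensors, or from a worst-case hypothesis.

The main obstacle is that the reduction must write down a tensor close to a rank-one tensor that it does not know. It is not enough to create a high maximum of the multilinear form at the solution. The form has to match the unknown tensor on all rank-one arguments. We achieve this with pseudorandom signs that have low rank modulo a power of two, so that their inner products with the unknown solution can be guessed cheaply.

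## 2 Recovery problem definition

All tensors below are real, have $d$ modes of size two, and have $M=2^d$ entries. Let $\mathcal K$ be the set of tensors of rank at most one, and put
$$
\|\mathbf N\|_\sigma=\max_{\mathbf V\in\mathcal K,\ \|\mathbf V\|_F=1}(\mathbf N,\mathbf V)_F,\qquad
\|\mathbf N\|_{\mathcal K}=\sup_{\mathbf V\in\mathcal K-\mathcal K,\ \|\mathbf V\|_F=1}(\mathbf N,\mathbf V)_F .
$$
For $\mathbf Y=\mathbf T+\mathbf N$ and $\mathbf T,\mathbf X\in\mathcal K$, expanding the square gives
$$
\|\mathbf X-\mathbf T\|_F^2\le 2\|\mathbf N\|_{\mathcal K}\|\mathbf X-\mathbf T\|_F+\|\mathbf X-\mathbf Y\|_F^2-\|\mathbf N\|_F^2. \tag{1}
$$
This yields the guarantee of [1]:
$$
\|\mathbf X-\mathbf Y\|_F\le\|\mathbf N\|_F\quad\Longrightarrow\quad\|\mathbf X-\mathbf T\|_F\le2\|\mathbf N\|_{\mathcal K}. \tag{2}
$$

Our lower bounds apply to a much weaker goal. The input is the full tensor $\mathbf Y$, with $O(d)$ binary digits per entry. An algorithm **recovers at noise level $\eta$** if, whenever
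$$
\mathbf Y=\mathbf T+\mathbf N,\qquad \mathbf T\in\mathcal K,\quad\|\mathbf T\|_F=1,\quad\|\mathbf N\|_{\mathcal K}\le\eta,
$$
it returns with probability at least $1/2$ a nonzero tensor $\mathbf X$, of any rank, such that
$$
|(\mathbf X,\mathbf T)_F|\ge2^{-\sqrt d}\,\|\mathbf X\|_F. \tag{3}
$$
For large $d$, an algorithm with error at most $C\|\mathbf N\|_{\mathcal K}$ recovers at level $1/(2C)$.

The upper bound comes from the usual sphere covering argument [13]. Take $Q$ equally spaced lines through the origin in each mode. Let $\mathbf U$ be the unit rank-one tensor with factors on these lines that maximizes $|(\mathbf Y,\mathbf U)_F|$. A regular $2Q$-gon inscribed in the unit circle contains the disc of radius $\cos(\pi/2Q)$, so
$$
|(\mathbf Y,\mathbf U)_F|\ge\cos^d(\pi/2Q)\,\|\mathbf Y\|_\sigma. \tag{4}
$$
For $Q=d^2$ and $\mathbf X=(\mathbf Y,\mathbf U)_F\mathbf U$, it follows that $\|\mathbf X-\mathbf Y\|_F^2\le\|\mathbf N\|_F^2+3d^{-3}\|\mathbf Y\|_\sigma^2$. By (1),
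$$
\|\mathbf X-\mathbf T\|_F\le2\|\mathbf N\|_{\mathcal K}+2d^{-3/2}\|\mathbf Y\|_\sigma .
$$
Hence every fixed level $\eta<1/2$ can be handled in time $M^{O(\log\log M)}$.

The randomized ETH states that, for some $c>0$, no randomized algorithm solves 3-SAT with $v$ variables in time $O(2^{cv})$. By sparsification [11] and isolation [12], it implies the following statement, which is the one we use.

**(H)** For some $c_0>0$, no randomized algorithm running in time $O(2^{c_0s})$ finds, with probability at least $1/2$, the solution of every uniquely satisfiable 3-CNF formula with at most $s$ variables and at most $s$ clauses.

## 3 Trigonometric framework

Let $u(\theta)=\bigotimes_x(\cos\theta_x,\sin\theta_x)$, where $x$ runs over a set of modes. We identify a tensor $\mathbf F$ with its *form* $F(\theta)=(\mathbf F,u(\theta))_F$. A product of forms on disjoint sets of modes is a form. Shifting $\theta_x$ by $\pi$ changes the sign of a form, and shifting it by $\pi/2$ gives the partial derivative in $\theta_x$.

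Write
$$
\kappa(\delta)=\prod_x\cos\delta_x,\qquad\|\delta\|_\pi^2=\sum_x\operatorname{dist}(\delta_x,\pi\mathbb Z)^2,\qquad\langle\sigma,\delta\rangle_Z=\sum_{x\in Z}\sigma_x\delta_x .
$$
The tensor $u(\theta^*)$ has the form $\kappa(\theta-\theta^*)$, and
$$
|\kappa(\delta)|\le e^{-\|\delta\|_\pi^2/2}. \tag{5}
$$

As stressed in [1], a unit rank-two tensor can have arbitrarily large rank-one terms. We handle this with a derivative bound and the sum-and-difference basis used there.

**Lemma 3.1 (From rank one to rank two).** *Suppose that $|N(\theta)|\le\eta\le1$ and $\|\nabla^2N(\theta)\|_2\le C$ for all $\theta$. Then $\|\mathbf N\|_{\mathcal K}\le C'\sqrt\eta$, where $C'$ depends only on $C$.*

*Proof.* Taylor's formula with step $\sqrt\eta$ gives $\|\nabla N\|_2\le(2+C/2)\sqrt\eta$.

A tensor of rank two lies in the span of some $u=u(\theta)$ and $u'=u(\theta+h)$ with $0\ne h\in[-\pi/2,\pi/2]^d$. The tensors $u+u'$ and $u-u'$ are orthogonal. Moreover, $\|u+u'\|_F^2\ge2$, and (5) gives
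$$
\|u-u'\|_F^2=2-2\kappa(h)\ge\tfrac34\min(1,\|h\|_2^2).
$$
On the other hand, $|(\mathbf N,u\pm u')_F|\le2\eta$ and $|(\mathbf N,u-u')_F|\le(2+C/2)\sqrt\eta\,\|h\|_2$. So both coordinates of $\mathbf N$ in the normalized basis are $O(\sqrt\eta)$. ∎

Call a form on a set $Z$ *elementary* if it equals $\mathbb E\cos(\langle\sigma,\theta\rangle_Z+\varphi)$, where the signs $\sigma_x=\pm1$ and the phase $\varphi$ are random, and $\mathbb E\sigma_x\sigma_y=0$ for $x\ne y$. The phase may depend on the signs.

**Lemma 3.2 (Derivatives).** *For a product of elementary forms on disjoint sets, the absolute value, the gradient norm and the spectral norm of the Hessian are all at most $1$.*

*Proof.* Realize the factors independently. With further independent uniform signs $s_i$, we have $\prod_i\cos\gamma_i=\mathbb E\cos\sum_is_i\gamma_i$. Hence the product is elementary. Its first two derivatives along $h$ are bounded by $\mathbb E|\langle\sigma,h\rangle|\le\|h\|_2$ and $\mathbb E\langle\sigma,h\rangle^2=\|h\|_2^2$. ∎

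We now choose the signs, using the classical construction [14]. Identify $n$ positions with distinct elements of $\mathbb F_{2^L}$, where $L=\lceil\log_2n\rceil$. Let $P$ be a uniformly random polynomial of degree less than $8k$ over this field. Put $\sigma_x=(-1)^{b}$, where $b$ is the first bit of $P(x)$ in a fixed basis. Any $8k$ of these signs are independent and uniform. We call $\sigma$ a *mask of strength $k$*.

Let $q=2^a$ with $1\le a\le L$. Fix $f^*\in\{0,\dots,q-1\}^n$ and $\theta^*=\pi f^*/q$. Define
$$
g_Z(\delta)=\mathbb E\cos\langle\sigma,\delta\rangle_Z,\qquad r(k)=(8ekL/a)^a .
$$

**Lemma 3.3 (Masks).** *For a mask of strength $k$, the following hold.*

*(a) For every set $Z$ of positions,*
$$
|g_Z(\delta)-\kappa(\delta_Z)|\le2\left(\frac{e\|\delta_Z\|_\pi^2}{8k}\right)^{4k}.
$$
*Consequently, if the sets $Z_i$ partition the positions and $\|\delta\|_\pi^2\le k$, then $|\prod_ig_{Z_i}(\delta)-\kappa(\delta)|\le e^{-k}$.*

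*(b) For every $Z$ there is a string of at most $(a+1)r(k)$ bits, depending on $f^*$, from which $\langle\sigma,\theta^*\rangle_Z$ can be computed modulo $2\pi$ for every value of $\sigma$.*

*Proof.* (a) We may assume that all $|\delta_x|\le\pi/2$. Fully independent signs would give exactly $\kappa(\delta_Z)$. The moments of $\langle\sigma,\delta\rangle_Z$ up to order $w=8k$ are the same in both cases, and the last is at most $(w-1)!!\,\|\delta_Z\|_2^w$. By Taylor's formula, the difference is at most
$$
\frac{2(w-1)!!\,\|\delta_Z\|_2^w}{w!}=\frac{2(\|\delta_Z\|_2^2/2)^{4k}}{(4k)!},
$$
which gives the first bound. All factors are at most $1$ in absolute value, so the errors in a product add. Their sum is at most $2(e/8)^{4k}\le e^{-k}$.

(b) The first bit of $P(x)$ is linear in the $8kL$ coefficient bits $z_j$ of $P$. Hence, for some fixed functions $c_j$ with values in $\{0,1\}$,
$$
\sigma_x=\prod_{j:\,z_j=1}(1-2c_j(x))=\sum_{S\subseteq\{j:\,z_j=1\}}(-2)^{|S|}\prod_{j\in S}c_j(x).
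$$
Terms with $|S|>a$ vanish modulo $2q$. It therefore suffices to record the residues
$$
\sum_{x\in Z}f^*_x\prod_{j\in S}c_j(x)\pmod{2q},\qquad|S|\le a.
$$
There are at most $r(k)$ of them. ∎

The expansion in (b) is familiar from the theory of divisible codes [15]. We call the string in (b) the *advice for $Z$*. It suffices for computing the form $g_Z(\theta-\theta^*)$, although it can be much shorter than the restriction of $f^*$ to $Z$.

## 4 Lower bounds for rank-one recovery

We can now state the main result.

**Theorem 4.1 (Cost of recovery).** *Assume the randomized ETH. For real rank-one tensors with modes of size two, the following hold.*

*(a) For every fixed $\eta>0$ there is $c_\eta>0$ such that no algorithm recovers at noise level $\eta$ in time $O(M^{c_\eta\log\log M})$.*

*(b) There is $c>0$ such that, for every sufficiently small $\gamma>0$, no algorithm recovers at noise level $2^{-d^\gamma}$ in time $O(M^{c/\sqrt\gamma})$.*

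The proof proceeds as follows.

- We encode the solution of a formula as a square array $f^*$ that can be checked by rows and columns. Each entry has $a$ bits and becomes the angle of a mode. Thus $O(s/a)$ modes suffice.
- From short advice we build three forms. Each is close to $\kappa(\theta-\theta^*)$ near $\theta^*$. Two of them check rows and columns, and together suppress distant arguments. The third suppresses arguments at intermediate distances.
- We multiply these forms on three copies of the modes and symmetrize over the copies. The result is uniformly close to a rank-one tensor. Trying all advice strings costs only a factor $M$.

The first lemma is a two-dimensional version of the constant-rate proof systems of [16], with routing in the spirit of [17]. We include a proof because we need exact agreement on every accepted row and column.

**Lemma 4.1 (Row and column encoding).** *There is an absolute constant $C_0$ with the following property. Take a formula as in (H) and positive integers $\tau,H$ with $\tau H\ge C_0\sqrt s$. Put $a=64\tau^2$ and $q=2^a$. Then one can specify, for every row and column of an $H\times H$ array over $\{0,\dots,q-1\}$, a set of admissible strings, recognizable in polynomial time, such that:*

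*(a) some array $f^*$, from which the solution can be read, has all rows and columns admissible;*

*(b) if an array has fewer than $H/32$ inadmissible rows and fewer than $H/32$ inadmissible columns, then each of its admissible rows and columns coincides with that of $f^*$.*

*Proof.* It suffices to treat $\tau=1$. In general, we cut an array of side $\tau H$ into $\tau\times\tau$ tiles, and call a row or column of tiles admissible when all its $\tau$ rows or columns are.

*Codes.* Let $\mathbb F=\mathbb F_{256}$. The Garcia–Stichtenoth tower [18] gives curves over $\mathbb F$ of genus at most $16^i$ with $n_i=15\cdot16^i$ rational evaluation points. Their one-point codes can be constructed in polynomial time [19]. Take the largest $n_i\le H$ and pole order $\lfloor n_i/8\rfloor$. The code has dimension at least $n_i/20$. Coordinatewise products of at most four of its words span a code of distance at least $n_i/2$.

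After padding with zeros and passing to a subcode, we obtain linear codes $\mathcal C\subseteq\mathcal D\subseteq\mathbb F^H$. Here $\mathcal C$ has dimension $h=\lfloor H/320\rfloor$, while $\mathcal D$ has distance at least $H/32$ and contains all products of at most four words of $\mathcal C$. Order the coordinates so that the encoder $\mathrm{Enc}:\mathbb F^h\to\mathcal C$ preserves the first $h$ of them. For vector-valued strings, encoding and membership are understood componentwise.

*Equations.* Place the literal occurrences in an $h\times h$ grid, keeping each clause in one row. This is possible for large $C_0$. Let the permutation $\omega$ cycle the occurrences of each variable. By König's edge colouring theorem, $\omega=\omega_1\omega_2\omega_3$, where $\omega_1,\omega_3$ preserve every row and $\omega_2$ preserves every column.

On an array $U=(U_0,U_1,U_2)$ over $\mathbb F^3$, impose
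$$
U_1=U_0\circ\omega_1,\qquad U_2=U_1\circ\omega_2,\qquad U_0=U_2\circ\omega_3 .
$$
Also impose $U_0^2=U_0$ in used cells, $U_0=0$ in unused cells, and one equation of degree at most three for each clause. This system has exactly one solution. It can be written as
$$
A_i(U(i,\cdot))=0,\qquad B_j(U(\cdot,j))=0\qquad(i,j\le h),
$$
where $A_i$ and $B_j$ are polynomial maps of degree at most three into $(\mathbb F^4)^h$ and $\mathbb F^h$. Extend them to all $i,j\le H$ by encoding each coefficient as a function of the index. On longer strings, they act through the first $h$ entries.

*Admissibility.* An array consists of three $H\times H$ tables $U,G,G'$ over $\mathbb F^3,\mathbb F^4,\mathbb F$, which makes $64$ bits per cell. Let $\mathcal D_0$ consist of the words of $\mathcal D$ that vanish on the first $h$ coordinates. Row $i$ is admissible if
$$
U(i,\cdot)\in\mathcal C,\qquad G(i,\cdot)=\mathrm{Enc}\,A_i(U(i,\cdot)),\qquad G'(i,\cdot)\in\mathcal D_0 .
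$$
Column $j$ is admissible if
$$
U(\cdot,j)\in\mathcal C,\qquad G'(\cdot,j)=\mathrm{Enc}\,B_j(U(\cdot,j)),\qquad G(\cdot,j)\in\mathcal D_0 .
$$
For any $\hat U\in\mathcal C\otimes\mathcal C$, define $\hat G,\hat G'$ by the two middle equations. Then the columns of $\hat G$ and the rows of $\hat G'$ lie in $\mathcal D$. Taking for $\hat U$ the extension of the unique solution gives $f^*$ and proves (a).

For (b), let $I$ and $I'$ be the sets of admissible rows and columns. A word of $\mathcal D$ is determined by its restriction to either set. Choose $h$ indices in $I$ that determine the words of $\mathcal C$. Let $\hat U\in\mathcal C\otimes\mathcal C$ agree with $U$ on these rows. Then $\hat U=U$ on all columns in $I'$, and therefore on all rows in $I$.

It follows that $\hat G=G$ on the rows in $I$. Comparing words of $\mathcal D$ shows that $\hat G=G$ on the columns in $I'$ too. For $i\le h$, the codeword $\hat G(i,\cdot)$ thus vanishes on $I'$, so it is zero. This means that $A_i(\hat U(i,\cdot))=0$. The same argument applies to $G'$ and $B_j$. Hence $(\hat U,\hat G,\hat G')=f^*$, which proves (b). ∎

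Let us fix the remaining parameters. Take an integer $k\ge3$ and a prime $p$ such that $p^2$ divides $H$. Put
$$
n=H^2,\qquad d=3n,\qquad t=2q^2\lceil k+5\ln n\rceil,\qquad\Gamma=100\,p^4k^2q^4 .
$$
Assume that $n$ exceeds a sufficiently large absolute constant, and that
$$
t(a+1)r(k)\le p,\qquad\Gamma\le n^{1/10}, \tag{6}
$$
$$
(a+1)r(\Gamma)\le n\quad\text{or}\quad\Gamma^2\le e^{-k}n^{1/4}. \tag{7}
$$
These conditions are verified in the proof of Theorem 4.1. We write $\theta^*=\pi f^*/q$ and $\delta=\theta-\theta^*$. We will repeatedly use $\cos(\pi/2q)\le1-q^{-2}$.

Split the rows into *strips* of $p^2$ rows each. Define the *defect* of row $i$ by
$$
b_i(\theta)=1-\max_{v\text{ admissible for row }i}\big|\kappa\big(\theta(i,\cdot)-\pi v/q\big)\big| .
$$
The next lemma checks one row in every strip while preserving the shape of the form near $\theta^*$. It reads an entry through many lines, as in majority-logic decoding [20].

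**Lemma 4.2 (Row form).** *From the formula and at most $n$ bits of advice, one can compute in time $2^{O(n)}$ a form $F_1$ on the $n$ positions such that:*

*(a) $|F_1(\theta)-\kappa(\delta)|\le2e^{-k}$ whenever $\|\delta\|_\pi^2\le k$;*

*(b) for all $\theta$,*
$$
|F_1(\theta)|\le\prod_{\text{strips }S}\Big(1-p^{-2}\sum_{i\in S}b_i(\theta)\Big)+e^{-k};
$$

*(c) the value, gradient and Hessian of $F_1$ have norm at most $2$ everywhere.*

*Proof.* *Construction.* Identify each intersection $\Pi$ of a strip and a column with the plane $\mathbb F_p^2$. Fix $t\le p$ slopes. Take the advice of strength $k$ for all lines with these slopes. By (6), this needs at most $tp(a+1)r(k)\le p^2$ bits per plane, and at most $n$ bits in total. It also determines $\langle\sigma,\theta^*\rangle_\Pi$ modulo $2\pi$, since $\Pi$ is a union of parallel lines.

For $x\in\Pi$, let $\ell_1,\dots,\ell_t$ be the lines through $x$ with the chosen slopes, and let $Z=\Pi\setminus\bigcup_j\ell_j$. For a trial value $v\in\{0,\dots,q-1\}$, put $\varphi_v=\pi v/q$ and
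$$
\Lambda_j(\theta;v)=\mathbb E\cos\big(\langle\sigma,\theta\rangle_{\ell_j\setminus x}+\sigma_x\varphi_v-\langle\sigma,\theta^*\rangle_{\ell_j}\big),\qquad1\le j\le t,
$$
$$
\Lambda_0(\theta;v)=\mathbb E\cos\Big(\langle\sigma,\theta\rangle_Z-\langle\sigma,\theta^*\rangle_\Pi+\sum_{j=1}^t\langle\sigma,\theta^*\rangle_{\ell_j}-(t-1)\sigma_x\varphi_v\Big),
$$
$$
F_{x,v}(\theta)=\cos(\theta_x-\varphi_v)\prod_{j=0}^t\Lambda_j(\theta;v).
$$
This is a product of elementary forms on a partition of $\Pi$, and it is computable from the advice. For the true value,
$$
F_{x,f_x^*}(\theta)=\cos\delta_x\cdot g_Z(\delta)\prod_{j=1}^tg_{\ell_j\setminus x}(\delta). \tag{8}
$$

Choose one row in each strip, uniformly and independently. The chosen rows contain exactly one position from each plane. Define
$$
F_1(\theta)=\mathbb E_{\text{rows}}\sum_{(v_x)}\ \prod_xF_{x,v_x}(\theta). \tag{9}
$$
Here $x$ runs over the positions in the chosen rows, and the sum runs over the assignments that make all these rows admissible. The expression factors over strips. Each strip involves at most $p^2q^H=2^{o(n)}$ terms, and a mask has $2^{o(n)}$ values. This gives the running time.

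*Only one term matters at each point.* Fix $\theta$ and the chosen rows. Call $v$ *plausible* at $x$ if $|\Lambda_j(\theta;v)|>\cos(\pi/2q)$ for more than $t/2$ indices $j\ge1$.

As a function of $v$, each of these $\Lambda_j$ equals $\rho\cos(\varphi_v-\psi)$ for some $\rho\in[0,1]$ and some $\psi$. So it exceeds the threshold in absolute value for at most one $v$. Therefore at most one value is plausible at $x$.

Put $\xi=e^{-k}n^{-5}$. If $v$ is not plausible, then $|F_{x,v}(\theta)|\le\cos^{t/2}(\pi/2q)\le\xi$. A partial derivative of order at most two changes at most two factors, and these remain bounded by $1$. So such derivatives are at most $2\xi$ in absolute value.

Hence the terms of the sum in (9) that contain an implausible value contribute at most
$$
(1+2q\xi)^n-1\le e^{-k}/n
$$
to the value at $\theta$, and to each partial derivative of order at most two. At most one term remains. Lemma 3.2 applied to this term gives (c).

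The remaining term has a factor $\kappa(\theta(i,\cdot)-\pi v/q)$ with admissible $v$ for every chosen row $i$. So its absolute value is at most $\prod_i(1-b_i(\theta))$. Averaging over the chosen rows gives (b).

Finally, let $\|\delta\|_\pi^2\le k$. Pairwise independence gives
$$
|g_{\ell_j\setminus x}(\delta)|\ge1-\tfrac12\|\delta_{\ell_j\setminus x}\|_\pi^2 .
$$
This exceeds $1-q^{-2}$ for all but at most $kq^2/2<t/2$ indices $j$. Thus $f_x^*$ is plausible at every $x$, and the remaining term is the product of the forms (8). Lemma 3.3(a) gives (a). ∎

Exchanging rows and columns gives a form $F_2$ with column defects $b'_j$. Each form checks only a fraction $p^{-2}$ of the rows or columns, so both may miss a moderate perturbation. A third form covers this range.

**Lemma 4.3 (Intermediate distances).** *From at most $n$ bits of advice, one can compute in time $2^{O(n)}$ a form $F_3$ whose value, gradient and Hessian have norm at most $1$, and such that*
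$$
|F_3(\theta)-\kappa(\delta)|\le e^{-k}\quad\text{if }\|\delta\|_\pi^2\le k,
$$
$$
|F_3(\theta)|\le e^{-\|\delta\|_\pi^2/4}+e^{-k}\quad\text{if }\|\delta\|_\pi^2\le\Gamma .
$$

*Proof.* If the first condition in (7) holds, take $F_3=g_Z(\delta)$, where $Z$ contains all positions and the mask has strength $\Gamma$. The claims follow from Lemmas 3.2 and 3.3 and from (5).

Suppose that the second condition holds. Embed the positions in a plane $\mathbb F_{p'}^2$ with a prime $p'\in[H,2H]$, and fix $\lceil n^{1/4}\rceil$ slopes. Each slope partitions the positions into lines $\ell$. Let $F_3$ be the average over the slopes of $\prod_\ell g_\ell(\delta)$, with masks of strength $k$. By (6), the advice has $O(n^{3/4}p)\le n$ bits. Only the last inequality does not follow directly from Lemmas 3.2 and 3.3.

Assume that all $|\delta_x|\le\pi/2$. For each slope, consider
$$
\sum_\ell\ \sum_{x\ne y\in\ell}\delta_x^2\delta_y^2 .
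$$
Two positions determine a line, so these quantities sum to at most $\Gamma^2$ over the slopes. They therefore exceed $1$ for a fraction at most $e^{-k}$ of the slopes.

For any other slope, the number $w=\|\delta_\ell\|_2^2$ satisfies $w^2\le\pi^2w/4+1$ for every line, so $w\le3$. Since $k\ge3$, Lemma 3.3(a) gives
$$
|g_\ell(\delta)|\le e^{-w/2}+w/100\le e^{-w/4}.
$$
Multiplying over the lines completes the proof. ∎

We now combine the forms. Take three modes for every position, so that an argument is $\Theta=(\theta^1,\theta^2,\theta^3)$. Independently at each position, permute the three angles uniformly at random. Denote the result by $(\vartheta^1,\vartheta^2,\vartheta^3)$, and define
$$
Y(\Theta)=\mathbb E\,F_1(\vartheta^1)F_2(\vartheta^2)F_3(\vartheta^3),\qquad\mathbf T=u(\theta^*)^{\otimes3}.
$$
The tensor $\mathbf Y$ is computable in time $M^{O(1)}$ from the formula and at most $d$ bits of advice.

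**Theorem 4.2 (Closeness to the encoded solution).** *Under (6) and (7), and with the correct advice, $\|\mathbf Y-\mathbf T\|_{\mathcal K}\le C_1e^{-k/120}$ for an absolute constant $C_1$.*

*Proof.* By Lemmas 3.2, 4.2 and 4.3, the Hessian of $Y-T$ is bounded by an absolute constant. By Lemma 3.1, it suffices to prove that $|Y(\Theta)-T(\Theta)|=O(e^{-k/60})$ for every $\Theta$.

Put $\Delta=\sum_{j=1}^3\|\theta^j-\theta^*\|_\pi^2$. All three $\vartheta^j$ have the distribution of one random vector $\vartheta$ with independent coordinates. The quantity $\|\vartheta-\theta^*\|_\pi^2$ has mean $\Delta/3$, and its summands lie in $[0,\pi^2/4]$. Chernoff's bound gives
$$
\mathbb P\{\|\vartheta-\theta^*\|_\pi^2\le\Delta/6\}\le e^{-\Delta/60}. \tag{10}
$$

*Case $\Delta\le k$.* For every choice of permutations, $F_j(\vartheta^j)=\kappa(\vartheta^j-\theta^*)+O(e^{-k})$. The product of these three values of $\kappa$ is $T(\Theta)$, as required.

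In the other two cases $|T(\Theta)|\le e^{-k/2}$ by (5), so we only need to bound $Y$.

*Case $k<\Delta\le\Gamma$.* By Lemma 4.3 and (10),
$$
|Y(\Theta)|\le4\,\mathbb E|F_3(\vartheta)|\le4\big(e^{-\Delta/60}+e^{-\Delta/24}+e^{-k}\big).
$$

*Case $\Delta>\Gamma$.* Different strips of $\vartheta$ are independent, so Lemma 4.2(b) gives
$$
|Y(\Theta)|\le2\,\mathbb E|F_1(\vartheta)|\le2\exp\Big(-p^{-2}\sum_i\mathbb E\,b_i(\vartheta)\Big)+2e^{-k}.
$$
The same bound holds with column defects. We are done unless both sums of expected defects are at most $p^2k$. Suppose that they are. Then, with probability at least $1/2$,
$$
\sum_ib_i(\vartheta)+\sum_jb'_j(\vartheta)\le4p^2k. \tag{11}
$$

Fix $\vartheta$ satisfying (11), and round it modulo $\pi$ to a nearest point $\pi f/q$. Call a row or column *good* if its defect is less than $q^{-2}$. At most $4p^2kq^2<H/32$ rows and columns are not good.

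Every good row or column of $f$ is admissible. Otherwise each admissible string would differ from it at some position. There its angle would be at distance at least $\pi/2q$ from that of $\vartheta$ modulo $\pi$, and the defect would be at least $q^{-2}$.

By Lemma 4.1(b), $f=f^*$ on all good rows and columns. Rounding maximizes $|\kappa|$, so a good row $i$ satisfies $|\kappa((\vartheta-\theta^*)(i,\cdot))|=1-b_i$. By (5), it contributes at most $-2\ln(1-b_i)\le4b_i$ to $\|\vartheta-\theta^*\|_\pi^2$. The same holds for good columns. At most $(2p^2kq^2)^2$ positions lie in neither a good row nor a good column. Therefore
$$
\|\vartheta-\theta^*\|_\pi^2\le16p^2k+\pi^2p^4k^2q^4<\Gamma/6<\Delta/6 .
$$
This holds with probability at least $1/2$, which contradicts (10). ∎

It remains to extract $f^*$ from a weak estimate. We use a search over prefixes, as in [21] and, for product states, [7].

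**Lemma 4.4 (Decoding a weak estimate).** *Let $q\le d^{1/10}$. Given $\mathbf X\ne0$, one can list in time $M^{O(1)}$ a set containing every $f\in\{0,\dots,q-1\}^d$ for which $\mathbf T=u(\pi f/q)$ satisfies (3).*

*Proof.* Normalize $\mathbf X$ and put $\rho=2^{-\sqrt d}$. Define the weight of a prefix of $f$ as the squared norm of the contraction of $\mathbf X$ with the corresponding factors. Every prefix of a required string has weight at least $\rho^2$.

Suppose that $B$ prefixes of a given length have weight at least $\rho^2/2$. The sum of their weights is at most the largest eigenvalue of the Gram matrix of their rank-one tensors. Prefixes that differ in $j$ places have inner product at most $\cos^j(\pi/q)\le e^{-4j/q^2}$ in absolute value. This is at most $\rho^2/4$ for $j\ge q^2\sqrt d$. Bounding the eigenvalue by the largest absolute row sum gives
$$
B\rho^2/2\le(dq)^{q^2\sqrt d}+B\rho^2/4 .
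$$
Hence $B=2^{o(d)}$. Now extend prefixes one symbol at a time, compute their weights to accuracy $\rho^2/4$, and keep those whose computed weight is at least $3\rho^2/4$. ∎

*Proof of Theorem 4.1.* Take a formula as in (H), with $s$ large. Given $\tau$ and $p$, let $H$ be the least multiple of $p^2$ with $\tau H\ge C_0\sqrt s$. In both choices below $\tau p^2=o(\sqrt s)$, so
$$
ad=\Theta(s) \tag{12}
$$
with absolute constants. In particular, $n=s^{1-o(1)}$.

For each of the at most $M$ advice strings, compute $\mathbf Y$ with entrywise error at most $2^{-d}$. Run the recovery algorithm, stopping it at its time bound. Apply Lemma 4.4 to the output, and check whether a listed string encodes a satisfying assignment.

For the correct advice, Theorem 4.2 bounds the noise level by
$$
C_1e^{-k/120}+2^{-d/2}. \tag{13}
$$
If the algorithm handles this level, we find the solution with probability at least $1/2$. If it runs in time $M^{c_1a}$, then by (12) the total time is
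$$
M^{c_1a+O(1)}=2^{O(c_1+1/a)s}.
$$
This contradicts (H) when $c_1$ is a sufficiently small constant and $a$ is sufficiently large. It remains to choose the parameters.

(a) Choose a constant $k\ge3$ with $C_1e^{-k/120}\le\eta/2$. Choose $\alpha\in(0,1/200)$ so small that
$$
2\alpha+\alpha\log_2(8ek/\alpha)<1/100 .
$$
Put $\tau=\lfloor\sqrt{\alpha\log_2s}/8\rfloor$, so that $a=(\alpha+o(1))\log_2s$. Take a prime $p\in[s^{1/100},2s^{1/100}]$. Then
$$
t(a+1)r(k)=s^{2\alpha+\alpha\log_2(8ek/\alpha)+o(1)}\le p,\qquad\Gamma=s^{1/25+4\alpha+o(1)}\le n^{1/10}.
$$
So (6) and the second condition in (7) hold. The level (13) is at most $\eta$, and $a=(\alpha+o(1))\log_2\log_2M$. This proves (a).

(b) Let $a=64\tau^2$ be the largest number of this form for which $\beta:=1/(100a^2)$ is at least $2\gamma$. Then $a=\Theta(\gamma^{-1/2})$. Put $k=\lceil s^\beta\rceil$, and take a prime $p\in[s^{(a+2)\beta},2s^{(a+2)\beta}]$. Then
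$$
t(a+1)r(k)=s^{(a+1)\beta+o(1)},\qquad\Gamma=s^{(4a+10)\beta+o(1)},\qquad r(\Gamma)=s^{a(4a+10)\beta+o(1)}.
$$
Since $a(4a+10)\beta<1/20$, condition (6) and the first condition in (7) hold. The level (13) is at most $2^{-d^\gamma}$ for large $s$. This proves (b). ∎

Part (b) also covers white noise with a small bias.

**Corollary 4.1 (Slightly biased white noise).** *Assume the randomized ETH. There is $c'>0$ such that the following holds for every sufficiently small $\gamma>0$. Put $\lambda=2^{d^\gamma}$ and consider the data*
$$
\lambda\mathbf T+\mathbf G+\mathbf B,
$$
*where $\mathbf T$ is a unit rank-one tensor, $\mathbf G$ has independent standard normal entries, and $\mathbf B$ is deterministic with $\|\mathbf B\|_{\mathcal K}\le1/\lambda$. No algorithm running in time $O(M^{c'/\sqrt\gamma})$ achieves (3) with probability at least $2/3$ for all such $\mathbf T$ and $\mathbf B$.*

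*Proof.* Given $\mathbf Y=\mathbf T+\mathbf N$ with $\|\mathbf N\|_{\mathcal K}\le2^{-d^{2\gamma}}\le\lambda^{-2}$, sample $\mathbf G$ to the working precision and run the algorithm on $\lambda\mathbf Y+\mathbf G$. Then apply Theorem 4.1(b) with $2\gamma$ in place of $\gamma$. ∎

In this model, the bias of each entry is smaller than every inverse power of $\log M$. The Gaussian width bound of [1] gives $\|\mathbf G+\mathbf B\|_{\mathcal K}=O(\log M)$ with high probability. So any rank-one output that satisfies the condition in (2) has relative error $O(\lambda^{-1}\log M)$, which tends to zero.

## 5 Discussion

Under the randomized ETH, no polynomial-time algorithm can ensure the sufficient condition of [1] for all noise tensors, even for real rank-one quantized signals. Nor can it obtain the conclusion of (2) by another route, even with a polylogarithmic loss. This covers HOSVD, TT-SVD, and polynomially many ALS sweeps with any polynomial-time initialization, including the multi-grid one proposed in [1].

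Theorem 4.1 extends to every fixed mode size $m\ge2$, with constants depending on $m$, by padding with zeros. Padding preserves $\|\mathbf N\|_{\mathcal K}$, because restriction to a corner increases neither the rank nor the Frobenius norm.

Part (b) cannot be extended to polynomially small noise. Given $\varepsilon>0$, choose a constant $Q$ so that the factor in (4) is at least $M^{-\varepsilon/2}$. At noise level $M^{-\varepsilon}$, the grid search then gives $|(\mathbf T,\mathbf U)_F|=\Omega(M^{-\varepsilon/2})$. Contracting $\mathbf Y$ with all factors of $\mathbf U$ but one recovers each factor of $\mathbf T$ with error $O(M^{-\varepsilon/2})$, in polynomial time. We do not determine the complexity between the levels $2^{-d^{o(1)}}$ and $2^{-\Omega(d)}$, and we do not claim that the exponent $1/\sqrt\gamma$ is sharp.

The bounds are asymptotic and say nothing about the sizes $d\le24$ tested in [1]. The proof uses real factors and a structured component of the noise. It leaves open the cases of complex tensors and of exactly white noise.

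## References

1. S. Petrov, N. Zamarashkin. Sufficient recovery conditions for noise-buried low rank tensors. arXiv:2312.02088.
2. A. Blagodarnyi, A. Sherstobitov, V. Lyashev. Mode-tensorized canonical polyadic decomposition for MIMO channel denoising. arXiv:2605.19053.
3. Y. Zhang, J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
4. C. Hillar, L.-H. Lim. Most tensor problems are NP-hard. *J. ACM* 60 (2013).
5. A. Harrow, A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM* 60 (2013).
6. Z. Song, D. Woodruff, P. Zhong. Relative error tensor low rank approximation. arXiv:1704.08246.
7. A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. arXiv:2411.04283.
8. S. Friedland, L. Wang. Spectral norm of a symmetric tensor and its computation. arXiv:1808.03864.
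9. M. Bernasconi, G. Malavolta. Polynomial-time algorithms for nuclear tensor norms and multipartite quantum separability. arXiv:2610.03637.
10. A. Zhang, D. Xia. Tensor SVD: statistical and computational limits. *IEEE Trans. Inf. Theory* 64 (2018).
11. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63 (2001).
12. C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *J. Comput. Syst. Sci.* 74 (2008).
13. S. He, H. Hu, B. Jiang, Z. Li. Approximating tensor norms via sphere covering: bridging the gap between primal and dual. arXiv:2302.14219.
14. A. Joffe. On a set of almost deterministic $k$-independent random variables. *Ann. Probab.* 2 (1974).
15. H. N. Ward. Weight polarization and divisibility. *Discrete Math.* 83 (1990).
16. E. Ben-Sasson, Y. Kaplan, S. Kopparty, O. Meir, H. Stichtenoth. Constant rate PCPs for Circuit-SAT with sublinear query complexity. *J. ACM* 63 (2016).
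17. A. Polishchuk, D. Spielman. Nearly-linear size holographic proofs. *Proc. STOC* (1994).
18. A. Garcia, H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory* 61 (1996).
19. K. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth, V. Deolalikar. A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound. *IEEE Trans. Inf. Theory* 47 (2001).
20. I. S. Reed. A class of multiple-error-correcting codes and the decoding scheme. *Trans. IRE Prof. Group Inf. Theory* 4 (1954).
21. E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.* 22 (1993).
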